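# Best constants in a generalized uncertainty relation for fixed observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty relation of Yanagi, Furuichi and Kuriyama, with parameters $1<p<\infty$ and $\varepsilon\ge0$, is studied for a fixed noncommuting pair of observables, either bounded or satisfying a standard domain condition. We show that its constant $\varepsilon^2/4$ can never be raised above $(1+\varepsilon)^2/4$. For $\varepsilon>0$ this value is attained by a bounded pair on an infinite dimensional space. For $\varepsilon=0$ it is never attained, so every such pair is a counter-example to the inequality claimed by Luo and Zhang. Finally, we construct unbounded noncommuting observables which satisfy that inequality, in all smooth finite rank states, with any prescribed constant below $1/4$.

## I. Introduction

The skew information [1] and its Wigner–Yanase–Dyson extension $I_p$ measure the part of the variance $V_\rho$ which comes from noncommutativity with the state $\rho$. S. Luo and Q. Zhang [2] stated that Schrödinger's uncertainty relation remains true with skew information in place of variance. K. Yanagi, S. Furuichi and K. Kuriyama [3] refuted this with two Pauli matrices. For matrices and $I_{p,\varepsilon}=\varepsilon V_\rho+I_p$ they proved

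$$I_{p,\varepsilon}(\rho;A)\,I_{p,\varepsilon}(\rho;B)-|\mathrm{Re}\,\mathrm{Corr}_{p,\varepsilon}(\rho;A,B)|^2\ \ge\ \frac{\kappa^2}{4}\,|\mathrm{Tr}(\rho[A,B])|^2 \tag{1}$$

with $\kappa=\varepsilon$. The claim of [2] is the case $p=2$, $\varepsilon=0$, $\kappa=1$.

Later relations [4]–[7] hold for all observables and retain a variance-like term. For example, Eq. (4) of S. Yu and C. H. Oh [7], with Minkowski's determinant inequality, gives (1) for $p=2$ with $\kappa^2=(1+\varepsilon)^2-1$. Optimal constants for a fixed state and one observable were found recently in [8].

Here we fix the observables and let $\kappa_{p,\varepsilon}(A,B)$ be the largest $\kappa$ for which (1) holds in all states. For $1<p<\infty$ and noncommuting regular pairs (Definition II.1, which includes all bounded pairs) we prove

$$\sup_{(A,B)}\kappa_{p,\varepsilon}(A,B)=1+\varepsilon,\qquad\text{and the supremum is attained if and only if }\varepsilon>0 .$$

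The examples are necessarily infinite dimensional. Ours are bounded for $\varepsilon>0$, and unbounded with bounded commutator for $\varepsilon=0$.

Two special cases follow from earlier work. For bounded pairs, $\kappa_{p,\varepsilon}\le1+\varepsilon$ follows from the normality of an $M$-hyponormal operator with $M$-hyponormal adjoint [9], [10]. For matrices, the failure of the Luo–Zhang inequality for every noncommuting pair follows from the purity criterion of D. A. Lidar, A. Shabani and R. Alicki [11]. Their argument perturbs the maximally mixed state and, as they note, breaks down in infinite dimensions.

## II. Preliminaries

Inner products are linear in the first variable, and $\|\cdot\|_q$ is the Schatten norm. We write $\Delta_L=\{z\in\mathbb C:|z|\le L\}$ and $dz$ for area measure. The constant $C$ may change from line to line.

**Definition II.1.** Let $A,B$ be symmetric operators on a dense invariant subspace $\mathcal D$ of a Hilbert space. The pair is *regular* if $(aA+bB)^*$ is the closure of $\bar aA+\bar bB$ for all $a,b\in\mathbb C$. It is *noncommuting* if $[A,B]\ne0$ on $\mathcal D$. A *state* is a finite rank density operator with range in $\mathcal D$.

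For bounded pairs we take $\mathcal D$ to be the whole space. Then (1) extends by continuity from these states to all density operators.

For a closed densely defined $S$ and $r>0$, put $R=(S^*S+r^2)^{-1}$ and $R'=(SS^*+r^2)^{-1}$. We use the usual Hermitization formula

$$\mathbf G\equiv\begin{pmatrix}-ir&S\\ S^*&-ir\end{pmatrix}^{-1}=\begin{pmatrix}irR'&SR\\ S^*R'&irR\end{pmatrix}. \tag{2}$$

The next lemma is a quantitative form of the local resolvent argument of C. R. Putnam [12] and M. Radjabalipour [9]. The new point is that it tolerates the divergent factor $\sqrt\Lambda$.

**Lemma II.2.** Let $(A,B)$ be regular, let $T$ be the closure of $A+iB$, and let $x\in\mathcal D$. Suppose that for some $C$,

$$\Big|\int_{\Delta_L}\langle\xi(z),x\rangle dz\Big|^2\le CL^6\sqrt\Lambda\int_{\Delta_L}\big(\|(T-z)\xi(z)\|^2+e^{-2\Lambda}\|\xi(z)\|^2\big)dz \tag{3}$$

for all $L,\Lambda\ge1$ and all simple functions $\xi:\Delta_L\to\mathcal D$, and that the same holds with $T^*$ in place of $T$. Then $x=0$.

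*Proof:* Take $S=T-z$ in (2). Since $\mathcal D$ is a core and $z\mapsto Rx$ is continuous in the graph norm, (3) extends to $\xi(z)=Rx$. Arguing likewise for $T^*$, and using monotonicity in $r$, we get

$$\int_{\Delta_L}\langle Rx,x\rangle dz\le M,\qquad\int_{\Delta_L}\langle R'x,x\rangle dz\le M\qquad(r\ge e^{-\Lambda}), \tag{4}$$

where $M=CL^6\sqrt\Lambda$.

Put $F(z)=\langle S^*R'x,x\rangle$. Differentiating (2) gives $\bar\partial F=-r^2\langle R'x,Rx\rangle$. Fix a smooth radial $\chi$ with $0\le\chi\le1$, supported in $\Delta_1$ and equal to $1$ on $\Delta_{1/2}$. With $\chi_L=\chi(\cdot/L)$ we have

$$\int\chi_L\,r^2\langle R'x,Rx\rangle dz=\int(\bar\partial\chi_L)F\,dz. \tag{5}$$

For $|z|\ge L/2$ let $y=-\sum_{j=0}^{9}\bar z^{-j-1}T^{*j}x$, so that $x=S^*y+\bar z^{-10}T^{*10}x$. Since $SS^*R'=1-r^2R'$ and $\|S^*R'x\|^2+r^2\|R'x\|^2=\langle R'x,x\rangle$,

$$|F(z)-\langle x,y\rangle|\le C(r+L^{-10})\langle R'x,x\rangle^{1/2}.$$

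Integration in polar coordinates gives $\int(\bar\partial\chi_L)\langle x,y\rangle dz=\pi\|x\|^2$, and the $L^2$ norm of $\bar\partial\chi_L$ is independent of $L$. Hence (4) and (5) imply

$$\pi\|x\|^2\le\frac12\int_{\Delta_L}r^2\big(\|Rx\|^2+\|R'x\|^2\big)dz+C(r+L^{-10})\sqrt M .$$

Average over $e^{-\Lambda}\le r\le1$ with the probability measure $dr/(\Lambda r)$. We have $2r\|Rx\|^2=-\partial_r\langle Rx,x\rangle$, and similarly for $R'$, so

$$\pi\|x\|^2\le \frac{M}{2\Lambda}+C(\Lambda^{-1}+L^{-10})\sqrt M .$$

Choose $\Lambda=L^{24}$. Then $M=CL^{18}$, and the right hand side tends to $0$ as $L\to\infty$. ∎

**Lemma II.3.** If $\phi$ is $1$-Lipschitz on $\mathbb R$ and supported in $[-1,1]$, then

$$\Big|\int\phi(s)\frac{s-w}{|s-w|^2+r^2}\,ds\Big|\le7\qquad(w\in\mathbb C,\ r\ge0,\ r+|\mathrm{Im}\,w|>0).$$

*Proof:* The imaginary part of the kernel has $L^1$ norm at most $\pi$, and $|\phi|\le1$. The real part is odd in $\sigma=s-\mathrm{Re}\,w$ and bounded by $1/|\sigma|$. On $|\sigma|\le1$ it contributes at most $2$, after $\phi(\mathrm{Re}\,w)$ is subtracted from $\phi$. Elsewhere it contributes at most $\int|\phi|\le1$. ∎

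## III. The best constant in the generalized uncertainty relation

Throughout, $1<p<\infty$ and $\alpha=1/p$. Let $\lambda_i$ be the eigenvalues of $\rho$, and let $S_{ij}$ be the matrix elements of $S$ in an eigenbasis. Put

$$\Phi_p(\rho;S)=\frac12\sum_{i,j}\big(\lambda_i^\alpha\lambda_j^{1-\alpha}+\lambda_i^{1-\alpha}\lambda_j^\alpha\big)|S_{ij}|^2\ \ge\ \Phi_2(\rho;S).$$

**Definition III.1.** Following [3], set

$$I_p(\rho;A)=\mathrm{Tr}(\rho A^2)-\Phi_p(\rho;A),\qquad I_{p,\varepsilon}(\rho;A)=\varepsilon V_\rho(A)+I_p(\rho;A).$$

Then $\mathrm{Re}\,\mathrm{Corr}_{p,\varepsilon}$ is the symmetric bilinear form of the nonnegative quadratic form $I_{p,\varepsilon}$. For a noncommuting regular pair, $\kappa_{p,\varepsilon}(A,B)$ is the largest $\kappa\ge0$ such that (1) holds for every state.

**Lemma III.2.** Let $(A,B)$ be a noncommuting regular pair and $\kappa\ge0$.

(a) We have $\kappa_{p,\varepsilon}(A,B)\ge\kappa$ if and only if

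$$I_{p,\varepsilon}(\rho;A')+I_{p,\varepsilon}(\rho;B')\ge\kappa\,|\mathrm{Tr}(\rho[A',B'])| \tag{6}$$

for all states and all real linear combinations $A',B'$ of $A,B$. It suffices to check the pairs obtained by rotating $(A,B)$ and then dividing the first member by some $\tau\in(0,1]$.

(b) We have $\kappa_{p,\varepsilon}(A,B)\ge1+\varepsilon$ if and only if

$$\Phi_p(\rho;S)\le(1+\varepsilon)\mathrm{Tr}(\rho S^*S) \tag{7}$$

for all states and all $S=aA+bB-z$ with $a,b,z\in\mathbb C$.

*Proof:* The left hand side of (1) is a Gram determinant. A linear substitution multiplies both sides of (1) by the square of its determinant, so (6) follows from the arithmetic-geometric mean inequality. Conversely, rotate so that the Gram matrix is diagonal with entries $m_1\le m_2$, and use $\inf_{0<\tau\le1}(m_1/\tau+\tau m_2)=2\sqrt{m_1m_2}$. This proves (a).

For $S=A'+iB'-z$, expansion gives

$$\begin{aligned}(1+\varepsilon)\mathrm{Tr}(\rho S^*S)-\Phi_p(\rho;S)={}&I_{p,\varepsilon}(\rho;A')+I_{p,\varepsilon}(\rho;B')\\&+(1+\varepsilon)\mathrm{Tr}(\rho\, i[A',B'])+\varepsilon|\mathrm{Tr}(\rho S)|^2 .\end{aligned}\tag{8}$$

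We may choose $z$ so that the last term vanishes, and we may change the sign of $B'$. Thus (b) follows from (a). ∎

**Theorem III.3.** For every noncommuting regular pair and every $\varepsilon\ge0$, we have $\kappa_{p,\varepsilon}(A,B)\le1+\varepsilon$.

*Proof:* Suppose not. Let $T=A+iB$, $S=T-z$ and $D=2i[A,B]=S^*S-SS^*$. In a pure state $I_{p,\varepsilon}=(1+\varepsilon)V_\rho$. Hence (6) gives a number $\gamma>1$ with

$$\|S\xi\|^2+\|S^*\xi\|^2\ge\gamma\,\big|\|S\xi\|^2-\|S^*\xi\|^2\big|\qquad(\xi\in\mathcal D,\ z\in\mathbb C).$$

So $\|S\xi\|$ and $\|S^*\xi\|$ are comparable, uniformly in $z$. For fixed $x'\in\mathcal D$ and $z\in\Delta_L$, $L\ge1$,

$$|\langle\xi,Dx'\rangle|\le\|S\xi\|\|Sx'\|+\|S^*\xi\|\|S^*x'\|\le CL\min(\|S\xi\|,\|S^*\xi\|).$$

By the Schwarz inequality, $x=Dx'$ satisfies the hypotheses of Lemma II.2. Thus $D=0$, a contradiction. ∎

For $\varepsilon>0$ the bound is attained by a rank one perturbation of Friedrichs type.

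**Theorem III.4.** Let $u\ne0$ be a real smooth function supported in the interior of $\Delta_1$. On $L^2(\Delta_1)$, with coordinates $x_1,x_2$, let

$$A=x_1,\qquad B=x_2+\delta\,uu^* .$$

For every $\varepsilon>0$ and all sufficiently small $\delta>0$, depending on $p,\varepsilon,u$, the commutator $[A,B]$ has rank two and $\kappa_{p,\varepsilon}(A,B)=1+\varepsilon$.

*Proof:* With $v=x_1u$ we have $[A,B]=\delta(vu^*-uv^*)$, which has rank two. By Theorem III.3 it remains to prove (7). We shall first show that

$$|S^*|^{2\beta}\le(1+\varepsilon)|S|^{2\beta}\qquad(\beta=\alpha,\ 1-\alpha) \tag{9}$$

for all $S=aA+bB-z$.

If $\mathrm{Im}(\bar ab)=0$, then $S$ is normal and (9) is trivial. Otherwise, after multiplying $S$ by a scalar, we may assume $ax_1+bx_2=s+i\tau t$, where $(s,t)$ are orthonormal coordinates and $0<\tau\le1$. With $\zeta=s+i\tau t-z$,

$$S=\zeta+b\delta\,uu^*,\qquad|b|\le\sqrt2,\qquad D\equiv S^*S-SS^*=\pm2i\tau\delta(vu^*-uv^*).$$

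All constants below depend only on $u$ and $p$.

*Step 1: a resolvent estimate.* Put $\theta=\min(1,\sqrt{r/\tau})$ and $q=\mathrm{Im}\,\zeta$. The integral of $r/(|\zeta|^2+r^2)$ over $s\in\mathbb R$ is $\pi r/\sqrt{q^2+r^2}\le\pi\min(1,\sqrt{r/|q|})$. Integrating over $|t|\le1$ gives the first of the following bounds, and a change of variables gives the second:

$$\int_{\Delta_1}\frac{r}{|\zeta|^2+r^2}\le C\theta,\qquad\int_{\Delta_1}\frac{r^2}{(|\zeta|^2+r^2)^2}\le\frac\pi\tau. \tag{10}$$

For $w\in\{u,v\}$ let $\mathbf w=\mathrm{diag}(w,w):\mathbb C^2\to L^2\oplus L^2$, and put

$$\mathbf G_0=\frac1{|\zeta|^2+r^2}\begin{pmatrix}ir&\zeta\\ \bar\zeta&ir\end{pmatrix},\qquad\Gamma=\delta\begin{pmatrix}0&b\\ \bar b&0\end{pmatrix}.$$

The resolvent identity gives $\mathbf G\mathbf w=\mathbf G_0(\mathbf w-\mathbf uc)$, where the $2\times2$ matrix $c$ solves

$$(1+\Gamma\mathbf u^*\mathbf G_0\mathbf u)\,c=\Gamma\mathbf u^*\mathbf G_0\mathbf w .$$

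By Lemma II.3 in the variable $s$, and by (10), the matrix $\Gamma\mathbf u^*\mathbf G_0\mathbf w$ has diagonal entries $O(\delta)$ and off-diagonal entries $O(\delta\theta)$. For small $\delta$, therefore, $c$ has diagonal entries $O(1)$ and off-diagonal entries $O(\theta)$.

Comparing diagonal entries with (2), we see that the functions $rRw$ and $rR'w$ are bounded pointwise by $C(r+\theta|\zeta|)/(|\zeta|^2+r^2)$. By (10),

$$r^2\|Rw\|^2+r^2\|R'w\|^2\le C(\tau^{-1}+\theta^3/r)\le C/\tau .$$

Hence the spectral measure $\mu$ of $w$, for either $|S|$ or $|S^*|$, satisfies $\mu([0,r])\le Cr^2/\tau$ for all $r>0$.

*Step 2: proof of (9).* Fix $\gamma\in(\beta,1)$. The bound on $\mu$ gives

$$\int\frac{\sigma^{-2\gamma}}{\sigma^2+r^2}\,d\mu(\sigma)\le\frac C\tau\int_0^\infty\frac{\sigma^{1-2\gamma}}{\sigma^2+r^2}\,d\sigma\le\frac C\tau r^{-2\gamma}.$$

By the Schwarz inequality, $|\langle R\xi,w\rangle|^2\le C\tau^{-1}r^{-2\gamma}\langle|S|^{2\gamma}R\xi,\xi\rangle$. Therefore

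$$\int_0^\infty r^{2\beta+1}|\langle R\xi,w\rangle|^2dr\le\frac C\tau\,\||S|^\beta\xi\|^2,$$

and the same holds for $R'$ and $|S^*|$. The integral formula for fractional powers gives

$$|S|^{2\beta}-|S^*|^{2\beta}=\frac{2\sin\pi\beta}{\pi}\int_0^\infty r^{2\beta+1}RDR'\,dr .$$

The factor $\tau$ in $D$ cancels the factor $1/\tau$ above, and we obtain

$$\big|\,\||S|^\beta\xi\|^2-\||S^*|^\beta\xi\|^2\big|\le C\delta\,\||S|^\beta\xi\|\,\||S^*|^\beta\xi\| .$$

Thus $\||S^*|^\beta\xi\|\le(1+C\delta)\||S|^\beta\xi\|$, which is (9) for small $\delta$.

*Step 3: proof of (7).* The polar decomposition gives $S=|S^*|^\beta U|S|^{1-\beta}$. We use Hölder's inequality, then (9), and then the Lieb–Thirring inequality $\mathrm{Tr}(XYX)^m\le\mathrm{Tr}(X^mY^mX^m)$, valid for $X,Y\ge0$ and $m\ge1$ [13]:

$$\begin{aligned}\|\rho^{\frac\beta2}S\rho^{\frac{1-\beta}2}\|_2^2&\le\|\rho^{\frac\beta2}|S^*|^{2\beta}\rho^{\frac\beta2}\|_{\frac1\beta}\ \|\rho^{\frac{1-\beta}2}|S|^{2-2\beta}\rho^{\frac{1-\beta}2}\|_{\frac1{1-\beta}}\\&\le(1+\varepsilon)\,\mathrm{Tr}(\rho S^*S).\end{aligned}$$

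Averaging over $\beta=\alpha,1-\alpha$ gives (7). ∎

## IV. The inequality of Luo and Zhang

We now take $\varepsilon=0$. The first theorem extends the counter-example of [3] to every noncommuting regular pair, even for the weaker additive inequality.

**Theorem IV.1.** For every noncommuting regular pair there is a state $\rho$ such that

$$I_p(\rho;A)+I_p(\rho;B)<|\mathrm{Tr}(\rho[A,B])|\qquad\text{for all }1<p<\infty .$$

In particular $\kappa_{p,0}(A,B)<1$.

*Proof:* Since $I_p\le I_2$, it suffices to treat $p=2$. Suppose that there is no such state, and let $T=A+iB$. On selfadjoint finite rank operators $h$ with range in $\mathcal D$, consider the real quadratic form

$$Q(h)=\|Th\|_2^2-\mathrm{Tr}(hT^*hT).$$

By (8) with $\rho$ proportional to $h^2$, we have $Q(h)\ge0$ for $h\ge0$. Expansion in an eigenbasis shows $Q(h)\ge Q(|h|)$, so $Q$ is nonnegative. The same is true with $T^*$ in place of $T$.

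Let $D=T^*T-TT^*$ and $x'\in\mathcal D$. We shall verify (3) for $x=Dx'$. Given $L,\Lambda,\xi$, let $N$ be multiplication by $z$ on $L^2(\Delta_L)$, and put

$$Xv=\int_{\Delta_L}v(z)\xi(z)dz,\qquad Y=TX-XN,\qquad Z=T^*X-XN^* .$$

These operators have finite rank and range in $\mathcal D$. With $r=e^{-\Lambda}$, the integral on the right of (3) equals $E^2\equiv\|Y\|_2^2+r^2\|X\|_2^2$.

*Step 1: the moduli of $X$.* This step is a variant of the Araki–Yamagami argument [14]. Write $X=Uk=h^{1/2}Uk^{1/2}$, where $k=|X|$ and $h=UkU^*$. Then

$$2|\mathrm{Tr}(N^*X^*TX)|\le\|h^{1/2}Th^{1/2}\|_2^2+\|k^{1/2}Nk^{1/2}\|_2^2 .$$

Expanding $\|Y\|_2^2$ and using the normality of $N$, we get $\|Y\|_2^2\ge Q(h)+\frac12\|[N,k]\|_2^2$. Hence

$$Q(h)\le E^2,\qquad\|[N,k]\|_2^2\le2\|Y\|_2^2. \tag{11}$$

The kernel of $k$ therefore satisfies $\iint(|z-w|^2+r^2)|k(z,w)|^2\le2E^2$. On the other hand, $\iint_{\Delta_L^2}(|z-w|^2+r^2)^{-1}\le CL^4\Lambda$. The Schwarz inequality gives

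$$\langle kv,v\rangle\le CL^2\sqrt\Lambda\,E\,\sup|v|^2. \tag{12}$$

*Step 2: an estimate for $Z$.* Fix $\eta\in\mathcal D$, and let constants depend on $\eta$. Put $e=U^*\eta$, $f=U^*T\eta$ and $g=U^*T^*\eta$. The bilinear form of $Q$ satisfies

$$Q(h,\eta\eta^*)=\mathrm{Re}\langle Th\eta,T\eta\rangle-\tfrac12\langle kf,f\rangle-\tfrac12\langle kg,g\rangle .$$

Since $Th\eta=XNe+Ye$, the first term is $\mathrm{Re}\langle kNe,f\rangle+O(E)$. Also $kg=N^*ke+Y^*\eta=kN^*e+O(E)$ by (11). Using $NkN^*-N^*kN=[N,k]N^*+[k,N^*]N$, we find

$$\langle kg,g\rangle=\langle kN^*e,N^*e\rangle+O(LE)=\langle kNe,Ne\rangle+O(LE).$$

Consequently

$$Q(h,\eta\eta^*)=-\tfrac12\|k^{1/2}(f-Ne)\|^2+O(LE).$$

The Schwarz inequality for $Q$ and (11) give $|Q(h,\eta\eta^*)|\le CE$. Hence $\|k^{1/2}(f-Ne)\|^2\le CLE$. Now $\langle Zv,\eta\rangle=\langle v,\,k(f-Ne)+[k,N]e\rangle$, so (11) and (12) yield

$$|\langle Zv,\eta\rangle|\le CL^2\Lambda^{1/4}E\,\sup|v|. \tag{13}$$

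*Step 3: conclusion.* The normality of $N$ gives $DX=T^*Y-YN^*+ZN-TZ$. Applying this to the constant function $1$, we have

$$\langle X1,Dx'\rangle=\langle Y1,Tx'\rangle-\langle YN^*1,x'\rangle+\langle ZN1,x'\rangle-\langle Z1,T^*x'\rangle .$$

By (13) with $\eta=x'$ and $\eta=T^*x'$, its modulus is at most $CL^3\Lambda^{1/4}E$. This is (3). The same argument applies to $T^*$, so Lemma II.2 gives $Dx'=0$ for all $x'\in\mathcal D$, a contradiction. ∎

We next show that the failure can be arbitrarily slight. We use the integral representation which underlies F. Hansen's metric adjusted skew information [15]. Let

$$d\nu(t)=\pi^{-1}\sin(\pi\alpha)\,t^{\alpha-1}(1-t)^{-\alpha}dt,$$

a probability measure on $(0,1)$ with mean $\alpha$.

**Lemma IV.2.** We have $I_p(\rho;A)=\int J_t(\rho;A)\,d\nu(t)$, where $J_t\ge0$ and, for every bounded operator $G$,

$$J_t(\rho;A)\ge\mathrm{Tr}\big(i[\rho,A](G+G^*)\big)-\mathrm{Tr}\Big(\rho\Big(\frac{G^*G}{t}+\frac{GG^*}{1-t}\Big)\Big).$$

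*Proof:* The beta integral gives $\lambda^\alpha\mu^{1-\alpha}=\int\frac{\lambda\mu}{(1-t)\lambda+t\mu}\,d\nu(t)$. Hence

$$\alpha\lambda+(1-\alpha)\mu-\lambda^\alpha\mu^{1-\alpha}=\int\frac{(\lambda-\mu)^2}{\lambda/t+\mu/(1-t)}\,d\nu(t).$$

Put $X=i[\rho,A]$ and $q_{ij}=\lambda_i/t+\lambda_j/(1-t)$. The representation then holds with $J_t=\sum_{q_{ij}>0}|X_{ij}|^2/q_{ij}$. The lower bound follows by summing $|X_{ij}|^2/q_{ij}\ge2\mathrm{Re}(X_{ij}G_{ji})-q_{ij}|G_{ji}|^2$. ∎

**Theorem IV.3.** For every $1<p<\infty$ and every $\kappa<1$ there is a noncommuting regular pair of unbounded operators, with bounded commutator, such that $\kappa_{p,0}(A_1,A_2)\ge\kappa$.

*Proof:* Choose $\gamma_0\in(0,1)$ and $t_0\in(0,1/2)$ with $\gamma_0\,\nu([t_0,1-t_0])\ge\kappa$. Then choose an integer $d$ with

$$(1-\gamma_0^2)(d-2\sqrt d)\ge3+4/t_0. \tag{14}$$

Let $\ell_1,\dots,\ell_d$ be the creation operators on the full Fock space $\mathcal K$ over $\mathbb C^d$, so that $\ell_j^*\ell_k=\delta_{jk}$. Let $s_j=\ell_j+\ell_j^*$ be Voiculescu's free semicircular operators [16].

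Take real smooth radial functions $\varphi_1,\dots,\varphi_d$, supported in the unit disc, with $\int\nabla\varphi_j\cdot\nabla\varphi_k=\delta_{jk}$. Put $b_j=\nabla^\perp\varphi_j$, where $\nabla^\perp=(-\partial_2,\partial_1)$. On $\mathcal D=C_c^\infty(\mathbb R^2;\mathcal K)$ define

$$A_\mu=-i\partial_\mu+\delta a_\mu,\qquad a_\mu(x)=\sum_jb_{j\mu}(x)s_j\qquad(\mu=1,2).$$

These are the kinetic momenta of a particle in a weak gauge field. The pair is regular, because it is a bounded perturbation of $(-i\partial_1,-i\partial_2)$. The vectors $b_j(x)$ are parallel at each point, so $[a_1,a_2]=0$ and

$$i[A_1,A_2]=\delta\sum_jf_js_j\ne0,\qquad f_j=\partial_1b_{j2}-\partial_2b_{j1}. \tag{15}$$

*Step 1: rescaling.* Every rotation of the pair is unitarily equivalent to it. A dilation in $x_1$ turns $(A_1/\tau,A_2)$ into a pair of the same form, with $b_j$ replaced by

$$\big(\tau^{-1}b_{j1}(x_1/\tau,x_2),\ b_{j2}(x_1/\tau,x_2)\big).$$

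From now on $b_j,a_\mu,A_\mu,f_j$ denote the rescaled objects. Equation (15) still holds, with $f_j=\tau^{-1}(\Delta\varphi_j)(x_1/\tau,x_2)$. By Lemmas III.2(a) and IV.2, it suffices to find one $\delta>0$ such that

$$J_t(\rho;A_1)+J_t(\rho;A_2)\ge\gamma\,\mathrm{Tr}(\rho\,i[A_1,A_2]) \tag{16}$$

for all states, all $\tau\in(0,1]$, all $t\in[t_0,1-t_0]$ and $\gamma=\pm\gamma_0$. The constants below depend only on $d$, $t_0$ and the $\varphi_j$.

*Step 2: potentials.* Let $\psi_j=\frac1{2\pi}\log|\cdot|*f_j$, so that $\Delta\psi_j=f_j$. We claim that

$$|\nabla\psi_j(x)|\le C(1+|x|)^{-2}. \tag{17}$$

Indeed, $2\pi|\nabla\psi_j|$ is the modulus of the Cauchy transform of $f_j$. By Lemma II.3 the integral over each vertical line is $O(1/\tau)$, and the support has width at most $2\tau$. This proves boundedness. The decay follows because $f_j$ has integral zero, bounded $L^1$ norm and support in the unit disc.

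By Plancherel's theorem, with the unitary Fourier transform,

$$\int\nabla\psi_j\cdot\nabla\psi_k=\int\frac{|y|^4\,\hat\varphi_j(y)\hat\varphi_k(y)}{\tau^{-1}y_1^2+\tau y_2^2}\,dy=\delta_{jk}.$$

Here we used that the numerator is radial and that $(\tau^{-1}\cos^2\vartheta+\tau\sin^2\vartheta)^{-1}$ has mean $1$ on the circle. Integration by parts gives $\int b_j\cdot\nabla^\perp\psi_k=-\int f_j\psi_k=\delta_{jk}$. The functions $b_j\cdot\nabla\psi_k$ and $\nabla\psi_j\cdot\nabla^\perp\psi_k$ are odd in $x_2$, so their integrals vanish. Thus the fields $X_j=\gamma\nabla\psi_j-i\nabla^\perp\psi_j$ satisfy

$$\int\bar X_j\cdot X_k=(\gamma^2+1)\delta_{jk},\quad\int X_j\cdot X_k=(\gamma^2-1)\delta_{jk},\quad\int b_j\cdot X_k=-i\delta_{jk}. \tag{18}$$

*Step 3: a test operator.* Put $P_\mu=\sum_jX_{j\mu}\ell_j$ and $K_\mu=tP_\mu+(1-t)P_\mu^*$. Then $K_\mu+K_\mu^*=P_\mu+P_\mu^*$, and

$$\sum_\mu\partial_\mu(K_\mu+K_\mu^*)=\gamma\sum_jf_js_j. \tag{19}$$

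Define the selfadjoint operator valued function

$$\begin{aligned}M&=\sum_\mu\Big(i[a_\mu,K_\mu+K_\mu^*]-\frac{K_\mu^*K_\mu}{t}-\frac{K_\mu K_\mu^*}{1-t}\Big)\\&=\sum_\mu\big(i[a_\mu,P_\mu+P_\mu^*]-P_\mu^*P_\mu-P_\mu^2-P_\mu^{*2}-qP_\mu P_\mu^*\big),\end{aligned}$$

where $0<q=\frac1{t(1-t)}-3\le2/t_0$. The operator $\Pi=\sum_j\ell_j\ell_j^*$ is a projection, and $W=\sum_j\ell_j^2$ has norm $\sqrt d$. By (18), $\int\sum_\mu i[a_\mu,P_\mu+P_\mu^*]=2d-2\Pi$. Using (18) again and then (14), we get

$$M_0\equiv\int M\,dx=(1-\gamma^2)(d+W+W^*)-\big(2+q(1+\gamma^2)\big)\Pi\ \ge\ 1. \tag{20}$$

*Step 4: a correction.* We turn (20) into a pointwise inequality by adding a divergence, as in the vector field proof of Hardy's inequality. Let $\theta(y)=1/(\pi(1+y^2))$ and

$$\omega(x)=\tfrac12\big(\theta(x_1)+\tau^{-1}\theta(x_1/\tau)\big)\theta(x_2),\qquad\sigma(x)=\sqrt{\theta(x_1)\theta(x_2)} .$$

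Then $\int\omega=1$, $\sigma^2\le2\omega$ and $\|a_\mu\|\le C\omega$. By (17), $\|K_\mu\|\le C\sigma$. Hence $g=\omega M_0-M$ has integral zero and $\|g\|\le C\omega$. Put $m(x_2)=\int g\,dx_1$ and

$$E_1=\int_{-\infty}^{x_1}\big(g(y,x_2)-\theta(y)m(x_2)\big)dy,\qquad E_2=\theta(x_1)\int_{-\infty}^{x_2}m(y)\,dy .$$

These are selfadjoint, and $\partial_1E_1+\partial_2E_2=g$. Both integrands have total integral zero, so estimating the tails gives $\|E_\mu\|\le C\sigma$.

Apply Lemma IV.2 to $A_\mu$ and the multiplication operator $G_\mu=\delta K_\mu+\frac12\delta^2E_\mu$. For $H=G_\mu+G_\mu^*$, integration by parts gives

$$\mathrm{Tr}(i[\rho,A_\mu]H)=\mathrm{Tr}\big(\rho(\partial_\mu H+i\delta[a_\mu,H])\big).$$

By (15) and (19), the left hand side of (16) is therefore at least the mean value in $\rho$ of

$$\gamma\,i[A_1,A_2]+\delta^2(M+g)+\mathcal R .$$

The remainder $\mathcal R$ consists of terms of the types $\delta^3a_\mu E_\mu$, $\delta^3K_\mu E_\mu$ and $\delta^4E_\mu^2$. Thus $\|\mathcal R(x)\|\le C\delta^3\omega(x)$ for $\delta\le1$. By (20), $M+g=\omega M_0\ge\omega$. Hence (16) holds as soon as $\delta\le\min(1,1/C)$. ∎

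Theorems III.3, III.4, IV.1 and IV.3 together prove the statement in the Introduction. We close with three remarks.

**Remark IV.4.** The examples cannot be matrices. Let $A,B$ be noncommuting selfadjoint $n\times n$ matrices. As in [11], take $\rho=n^{-1}(1+t\,i[A,B])$ with $t$ small. The skew informations are $O(t^2)$ and the mean commutator has order $t$, so $\kappa_{p,0}(A,B)=0$.

Moreover, since $A+iB$ is not normal, some $S=A+iB-z$ has a unit vector $\xi$ with $S\xi=0\ne S^*\xi$. The unit vector $\eta=S^*\xi/\|S^*\xi\|$ is orthogonal to $\xi$. For $\rho=(1-t)\xi\xi^*+t\eta\eta^*$, the left hand side of (7) is at least $\sqrt{t(1-t)}\|S^*\xi\|^2$, while the right hand side is $O(t)$. Thus $\kappa_{p,\varepsilon}(A,B)<1+\varepsilon$.

**Remark IV.5.** The trace inequality of J.-C. Bourin [17], whose selfadjoint case is the starting point of [3], gives $\mathrm{Tr}(hT^*hT)\le\mathrm{Tr}(h^2T^*T)$ for normal $T$. The proof of Theorem IV.1 is a converse in every dimension. If a bounded operator and its adjoint both satisfy this inequality for all finite rank $h\ge0$, then the operator is normal.

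**Remark IV.6.** We do not know whether the pairs in Theorem IV.3 can be chosen bounded. A positive constant is possible for bounded pairs: $\kappa_{2,0}(s_1,s_2)\ge1/16$.

To see this, take $d=2$. By rotation invariance we may assume that the correlation term in (1) vanishes. For $\|G\|\le2$,

$$|\mathrm{Tr}(\rho[s_j,G])|^2\le16\,\|[\rho^{1/2},s_j]\|_2^2=32\,I_2(\rho;s_j).$$

Since $\sum_j[s_j,\ell_j-\ell_j^*]=4-2\Pi\ge2$, the larger of the two skew informations is at least $1/32$. The smaller is at least $|\mathrm{Tr}(\rho[s_1,s_2])|^2/32$. Multiplying these bounds gives the claim.
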